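# Exploiting Peer Trust for Resilient Hypothesis Testing with Exponentially Many Malicious Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many malicious robots a binary hypothesis test can withstand when the Fusion Center (FC) and the robots each hold a single noisy trust value about every robot. The malicious robots collude, know the true hypothesis, and overhear every message. Earlier one-shot guarantees need the number of legitimate robots to be a fixed fraction, or a fixed power, of the network size $N$. We show that logarithmically many suffice, and we find the exact constant. Suppose that at least $L$ of $N=e^{RL}$ robots are legitimate. Let $D_*$ be the smaller of the Kullback–Leibler divergences of the FC's trust values and of the robots' trust values. If $R>D_*$, no protocol is asymptotically better than guessing. If $R<D_*$, our Sequential Vetting Approach (SVA) identifies the legitimate robots exactly with high probability. It also attains the optimal error exponent, for which we give a formula. The same method needs no FC, and yields Byzantine agreement with $O(\log N)$ legitimate robots and no cryptography. This order is optimal. The results are information-theoretic, and our decoders use exhaustive search.

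## I. Introduction

Consider a team of robots that sense whether an event has occurred and report to a *Fusion Center* (FC), which must decide between two hypotheses. Some of the reports come from an adversary. In crowdsensing applications such as traffic estimation, the adversary can mount a Sybil attack and create identities almost for free [1]. The number of legitimate robots is then limited by hardware, while the number of malicious robots is not.

Reported data alone cannot overcome a malicious majority [2], [3]. The physical properties of a transmission, however, give its receiver a noisy indication of whether the sender is legitimate [4], [5]. Cavorsi et al. [6] showed that one such *trust value* per robot lets the FC tolerate a malicious majority. Their Two Stage Approach works up to a critical proportion of malicious robots, beyond which it discards every measurement. This leaves open how much resilience one-shot trust can provide.

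A wireless transmission is heard by the other robots as well as by the FC, and each listener can extract its own trust value [7]. We add these *peer trust values* to the model of [6] and allow the robots to report them. They are hard to use, because almost all of the reports may be fabricated. In this paper *we seek the exact limit of one-shot trust, over all protocols and all attacks.*

Let $D_{\mathrm F}$ and $D_{\mathrm P}$ be the Kullback–Leibler (KL) divergences between the legitimate and malicious trust distributions at the FC and at a peer. Our main result, Theorem 3, shows that the number of legitimate robots needed for reliable detection has a sharp threshold at

$$L=\frac{\log N}{\min\{D_{\mathrm F},D_{\mathrm P}\}}.$$

Thus there is no critical proportion below one, and the tolerable number of malicious robots grows exponentially with the number of legitimate ones. When $L$ exceeds the threshold by any constant factor, we also determine the optimal error exponent. It is the smaller of the exponent of an Oracle that knows which robots are legitimate and a random coding exponent of the FC's trust values.

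These limits are achieved by the *Sequential Vetting Approach* (SVA). The robots take turns disclosing portions of their trust values. An adversary can adapt to everything already disclosed, but not to what comes next. We use this to reduce the $\binom NL$ possible sets of $L$ legitimate robots to at most $N$ candidates. The FC then chooses among the candidates with its own trust values.

Finally, we remove the FC. Over a broadcast medium, almost all legitimate robots identify one another above the threshold $\log N/D_{\mathrm P}$. With twice as many legitimate robots, all of them do so, even if malicious robots send different messages to different receivers. This solves Byzantine agreement.

## II. Related Works

Distributed detection with Byzantine sensors is studied in [2], [3], where a large enough fraction of attackers blinds the FC. The work in [6] passes this barrier using trust values held by the FC, for malicious robots that act independently. The work in [5] tolerates a malicious majority in consensus by accumulating trust observations over time. Crowd Vetting [7] introduced the exchange of peer trust values, and we adopt its assumption that they are independent across observers. Its guarantees use repeated observations of each link, in a number that depends on the ratio of malicious to legitimate robots. We have one observation per link, and this ratio is exponentially large.

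A second line of work identifies honest participants from their reports about each other. Corruption detection [8], [9] assumes an honest majority. Steinhardt, Valiant, and Charikar [10] allow a dishonest majority of raters and give a manager some ratings of its own, which is close to our setting. With one rating per pair, their guarantee requires $L$ of order at least $N^{3/4}$. In the semirandom planted clique problem, the adversary completes a graph after seeing all edges at the clique. Steinhardt [11] showed that recovery is then impossible for $L=o(\sqrt N)$, even given one clique vertex. Efficient algorithms come within logarithmic factors of this bound [12], [13].

A private check does help against such an adversary. One can guess $O(\log N)$ legitimate robots, decode their reports, and test the resulting $N^{O(\log N)}$ sets against the FC's trust values. This simple argument needs $L$ of order $\log^2N$. Our contribution is to reach order $\log N$, with the exact constant and the exact error exponent.

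Without side information or cryptography, Byzantine agreement requires more than two thirds of the participants to be honest [14]. Predictions about who is honest have been used to accelerate agreement [15] and to increase its resilience [16]. Those works treat prediction errors in the worst case, whereas our trust values are stochastic.

Several of our tools are borrowed. The weight update in Section IV-A is the Bayesian update for specialists of Freund et al. [17]. Resolving a list with private information appears in coding [18] and in semi-verified learning [19]. Causality of the adversary is exploited in coding in [20]. The exponent $E(R)$ and the method for bounding it are Gallager's [21], and the role of $D_{\mathrm F}$ parallels capacity per unit cost [22]. Our converses use copies of the legitimate group, as in [10], and a truncated second moment, as in [23].

## III. Problem Formulation

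The robots are indexed by $\mathcal N=\{1,\dots,N\}$. An unknown set $\mathcal L$ is legitimate, and $\mathcal M=\mathcal N\setminus\mathcal L$ is malicious. We write $t_j=1$ for $j\in\mathcal L$, $t_j=0$ for $j\in\mathcal M$, and $s=|\mathcal L|$. Only a lower bound $s\ge L$ is known. The event $\Xi\in\{0,1\}$ has prior probabilities $\pi_0,\pi_1>0$.

**Definition 1 (Legitimate robot).** A legitimate robot $i$ follows the protocol and holds one measurement $Y_i\in\{0,1\}$. Given $\Xi=h$, these measurements are i.i.d. with law $P_h$. The laws $P_0\ne P_1$ have full support.

**Definition 2 (Trust values).** The FC holds one value $\alpha_j\sim p_{t_j}$ for each robot $j$. Each legitimate robot $i$ holds one peer value $\beta_{ij}\sim q_{t_j}$ for each $j\ne i$.

**Assumption 1.** The mass functions $p_0,p_1$ are known and positive on a common finite set, and so are $q_0,q_1$. All trust values are independent of each other, of $\Xi$, and of the measurements. They are drawn once, so later messages produce no new trust values.

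The trust model of [6] is the case $q_0=q_1$, in which peer values carry no information.

A *protocol* consists of finitely many synchronous rounds, in which the robots and the FC may send messages and use private coins. A receiver knows under which identity each message was sent.

**Definition 3 (Malicious robot).** All malicious robots are controlled by one computationally unbounded adversary and may send anything. The adversary knows the protocol, $\mathcal L$, $\Xi$, and the measurements. It hears every message as soon as it is sent. It learns about trust values and private coins only through these messages.

Logarithms are natural. Define

$$\lambda=\log\frac{q_1}{q_0},\qquad \lambda_{\mathrm F}=\log\frac{p_1}{p_0},\qquad w=\log\frac{P_1}{P_0},$$

and let $b\ge1$ bound all three in absolute value. Put

$$D_{\mathrm F}=D(p_1\|p_0),\qquad D_{\mathrm P}=D(q_1\|q_0),\qquad D_*=\min\{D_{\mathrm F},D_{\mathrm P}\}.$$

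The Chernoff information of the measurements is

$$C=\max_{0\le u\le1}\Big\{-\log\sum_yP_1(y)^uP_0(y)^{1-u}\Big\}.$$

An Oracle that sees exactly $L$ legitimate measurements errs with probability $e^{-LC+o(L)}$ [24, Ch. 11]. Finally, let $\psi(u)=-\log\sum_a p_1(a)^up_0(a)^{1-u}$, which lies in $[0,b]$ for $u\in[0,1]$, and define

$$E(R)=\max_{0\le\rho\le1}\Big\{(1+\rho)\,\psi\Big(\frac1{1+\rho}\Big)-\rho R\Big\}.\tag{1}$$

The function $E$ is continuous. The expression in braces vanishes at $\rho=0$ and has derivative $D_{\mathrm F}-R$ there, so $E(R)>0$ for $R<D_{\mathrm F}$.

### A. The objectives of the FC and the robots

Let $\hat\Xi$ be the decision of the FC. The minimax error probability is

$$P_{\mathrm e}^*(N,L)=\inf_{\text{protocols}}\ \sup_{|\mathcal L|\ge L,\ \text{attacks}}\Pr(\hat\Xi\ne\Xi).$$

**Problem 1.** Determine how fast $N$ can grow with $L$ while $P^*_{\mathrm e}(N,L)\to0$, and find the exponent of this convergence.

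When there is no FC, the robots must reach a decision themselves. In *Byzantine agreement*, each legitimate robot has an input bit. All legitimate robots must output the same bit, and this bit must be the input of one of them.

**Problem 2.** Determine how many legitimate robots are needed to identify $\mathcal L$, and to reach Byzantine agreement, without an FC.

Below, $c$ denotes a positive constant that may change from line to line. Estimates are asserted for all sufficiently large $L$. In the achievability results, the constants depend only on the distributions and the design parameters, and never on $N$, $\mathcal L$, or the attack.

## IV. Sequential Vetting Approach

We first construct a short list of candidates for $\mathcal L$. We then bound the error of the FC and show that no protocol has a better exponent.

### A. Sequential Vetting Algorithm

Fix $\phi_1,\dots,\phi_4>0$ with sum one, a rate $0<R<\phi_1D_{\mathrm P}$, and tolerances

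$$0<\varepsilon<1,\qquad 0<\zeta\le\frac{\varepsilon\phi_3D_{\mathrm P}}{8b}.$$

Assume that $N\le e^{RL}$, and set

$$\kappa=\frac{\phi_2D_{\mathrm P}\zeta}{4},\quad \eta=\frac{\kappa}{2(R+1)},\quad \gamma=\frac{(\phi_1D_{\mathrm P}-R)\eta}{2b},\quad \theta=\min\Big\{\kappa,\frac{b\gamma}4\Big\}.\tag{2}$$

Since $D_{\mathrm P}\le b$, we have $\zeta\le1/8$ and $\kappa\le b\zeta/4$. We call a set $T\subseteq\mathcal N$ *good* if $|T\setminus\mathcal L|<\zeta|T|$, and *bad* if $|T\cap\mathcal L|<\zeta|T|$.

**a) Reporting the peer values.** Each legitimate robot $i$ places every $j\ne i$ independently in one of four parts, choosing part $r$ with probability $\phi_r$. It sets $x^r_{ij}=\lambda(\beta_{ij})$ if $j$ is in part $r$, and $x^r_{ij}=0$ otherwise. In particular, $x^r_{ii}=0$.

There are three passes, each with $N$ time slots. In slot $i$ of pass $r$, robot $i$ announces the row $(x^r_{ij})_{j\in\mathcal N}$. Part 4 is never announced and is used only in Section V. For malicious $i$, we let $(x^r_{ij})_j$ be the row received in its slot, replaced by zero if it is missing or lies outside $[-b,b]^N$. We write

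$$x^r(I,J)=\sum_{i\in I}\sum_{j\in J}x^r_{ij},$$

and omit braces around singletons.

Let $\mathcal G_{r,v}$ be the $\sigma$-field generated by the following:

- $\Xi$, the measurements, the adversary's coins, and all the partitions;
- all peer values in parts before $r$;
- the part-$r$ peer values of the legitimate robots $i<v$.

Every message sent before slot $v$ of pass $r$ is $\mathcal G_{r,v}$-measurable. All messages of the three passes are $\mathcal G_{4,1}$-measurable.

**Lemma 1.** *For $I\subseteq\mathcal L\cap\{v,\dots,N\}$ and $J\subseteq\mathcal M$,*

$$\mathbb E\big[e^{x^r(I,J)}\mid\mathcal G_{r,v}\big]=1.\tag{3}$$

*Moreover, with probability at least $1-e^{-cs^2}$,*

$$\big|x^r(I,J)-\phi_rD_{\mathrm P}|I||J|\big|\le\theta s^2\quad\text{for all }r\text{ and all }I,J\subseteq\mathcal L.\tag{4}$$

*Proof.* Given $\mathcal G_{r,v}$, the peer values that enter (3) are independent with law $q_0$, and $\mathbb E_{q_0}e^\lambda=1$.

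For $I,J\subseteq\mathcal L$, the quantity $x^r(I,J)$ is a sum of at most $s^2$ independent terms in $[-b,b]$. Its mean is within $bs$ of $\phi_rD_{\mathrm P}|I||J|$. Hoeffding's inequality and a union bound over the $4^{s+1}$ choices of $(r,I,J)$ give (4). ∎

**b) Weighing candidate sets.** The following *filter* takes a family $\mathcal F$ of subsets of $\mathcal N$ and the rows $x=x^r$ of one pass. Every set starts with weight one. For $v=1,\dots,N$ in order, let $\mu_v$ be the probability distribution on $\{T\in\mathcal F:v\in T\}$ that is proportional to the current weights. If no set contains $v$, skip $v$. Otherwise define

$$Z_v=\sum_T\mu_v(T)e^{x(v,T)},\qquad \nu_v(T)=\frac{\mu_v(T)e^{x(v,T)}}{Z_v},$$

and multiply the weight of each $T\ni v$ by $e^{x(v,T)}/Z_v$.

A robot can only move weight among the sets that contain it. In particular, a malicious robot's own update never changes the weight of $\mathcal L$. For the analysis, define for $v\in\mathcal L$

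$$U_v=\sum_T\mu_v(T)\,e^{x(v,T\setminus\mathcal L)}$$

when $\mathcal L\in\mathcal F$, and $U_v=0$ otherwise.

**Lemma 2.** *Suppose that $\mathcal F$ is determined before the pass begins. If $\mathcal L\in\mathcal F$, then*

$$x(\mathcal L,\mathcal L)\le\log|\mathcal F|+\sum_{v\in\mathcal L}\log Z_v.\tag{5}$$

*In addition, with probability at least $1-2^se^{-\theta s^2}$,*

$$\sum_{v\in\mathcal L}\log(1+U_v)\le\theta s^2.\tag{6}$$

*Proof.* Each update preserves the total weight $|\mathcal F|$. The final weight of $\mathcal L$ is $e^{x(\mathcal L,\mathcal L)}/\prod_{v\in\mathcal L}Z_v$, which proves (5).

The distribution $\mu_v$ depends only on $\mathcal F$ and earlier rows, so it is $\mathcal G_{r,v}$-measurable. By (3), $\mathbb E[U_v\mid\mathcal G_{r,v}]\le1$. Also, $U_v$ is $\mathcal G_{r,v'}$-measurable for every $v'>v$. Successive conditioning gives $\mathbb E\prod_{v\in\mathcal L}(1+U_v)\le2^s$, and Markov's inequality gives (6). ∎

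By (5), the normalizers of the legitimate robots must be large. By (6), sets that barely meet $\mathcal L$ cannot make them large. The filter must therefore put weight on sets that overlap $\mathcal L$ substantially. The next three steps turn this overlap into recovery. Since $s$ is unknown, they are carried out separately for every size $n\in\{L,\dots,N\}$.

**c) First pass: growing the candidates.** For $I\subseteq\mathcal N$ with $|I|\le n$, run the filter with the rows $x^1$ on the family of all $n$-sets that contain $I$. Denote the resulting distributions by $\mu^I_v$. Call $I'$ a *successor* of $I$ if, for some $v$,

$$\mu_v^I\{T:T\supseteq I'\}\ge(2e^b)^{-n}.$$

A set is *reachable* if it is obtained from $\emptyset$ in at most $\lceil1/\gamma\rceil$ successor steps. Let $\mathcal C_n$ consist of the $n$-sets that contain a reachable set of size at least $(1-\eta)n$.

**Lemma 3.** *For all reports and all $n\ge L$, we have $|\mathcal C_n|\le e^{\kappa n^2/2}$. With probability at least $1-e^{-cs^2}$, we have $\mathcal L\in\mathcal C_s$.*

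*Proof.* We have $\sum_{I'}\mu^I_v\{T\supseteq I'\}=2^n$, so each set has at most $N(4e^b)^n$ successors. Since $N\le e^{Rn}$, there are $e^{O(n)}$ reachable sets. Hence

$$|\mathcal C_n|\le e^{O(n)}N^{\eta n}\le e^{(R+1)\eta n^2}=e^{\kappa n^2/2}.$$

Now take $n=s$. With probability at least $1-e^{-cs^2}$, inequality (4) holds, and (6) holds for all $2^s$ filters with $I\subseteq\mathcal L$. Assume this event, and fix $I\subseteq\mathcal L$ with $m=s-|I|\ge\eta s$. We claim that some $v\in\mathcal L$ satisfies

$$\mu^I_v\{T:|T\cap\mathcal L|>|I|+\gamma s\}\ge e^{-bs}.\tag{7}$$

Suppose not. The sets counted in (7) satisfy $x^1(v,T\setminus I)\le bs$. All other sets in the family satisfy $x^1(v,T\setminus I)\le b\gamma s+x^1(v,T\setminus\mathcal L)$. Thus, for each $v\in\mathcal L$,

$$Z_v\le e^{x^1(v,I)}\big(1+e^{b\gamma s}U_v\big)\le e^{x^1(v,I)+b\gamma s}(1+U_v).$$

The family has at most $N^m\le e^{Rsm}$ members. Therefore (5) and (6) give

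$$x^1(\mathcal L,\mathcal L\setminus I)\le Rsm+(b\gamma+\theta)s^2.$$

By (4), the left side is at least $\phi_1D_{\mathrm P}sm-\theta s^2$. Using (2), we obtain

$$2b\gamma s^2\le(\phi_1D_{\mathrm P}-R)sm\le(b\gamma+2\theta)s^2\le\tfrac32b\gamma s^2.$$

This contradiction proves (7).

The intersection $T\cap\mathcal L$ takes at most $2^s$ values. By (7), one of these values is a successor $I'\subseteq\mathcal L$ of $I$ with $|I'|>|I|+\gamma s$. Starting from $\emptyset$ and repeating this step at most $\lceil1/\gamma\rceil$ times, we reach a subset of $\mathcal L$ of size greater than $(1-\eta)s$. Hence $\mathcal L\in\mathcal C_s$. ∎

**d) Second pass: removing mixed candidates.** A set $T\in\mathcal C_n$ *survives* if

$$x^2(I,T\setminus I)\ge\kappa n^2\quad\text{for every }I\subseteq T\text{ with }\zeta n\le|I|\le(1-\zeta)n.$$

Let $\mathcal S_n$ be the family of survivors.

**Lemma 4.** *With probability at least $1-e^{-cL^2}$, we have $\mathcal L\in\mathcal S_s$, and every survivor of every size is good or bad.*

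*Proof.* Assume (4) and $\mathcal L\in\mathcal C_s$. Each sum tested for $\mathcal L$ is at least $\phi_2D_{\mathrm P}\zeta(1-\zeta)s^2-\theta s^2\ge\kappa s^2$, so $\mathcal L$ survives.

If $T\in\mathcal C_n$ is neither good nor bad, then $I=T\cap\mathcal L$ is among the tested subsets. The family $\mathcal C_n$ is $\mathcal G_{2,1}$-measurable. By (3) and Markov's inequality, $T$ survives with conditional probability at most $e^{-\kappa n^2}$. By Lemma 3, the union bound over all such $T$ is at most $\sum_{n\ge L}e^{-\kappa n^2/2}$. ∎

**e) Third pass: one nominee per robot.** Run the filter on $\mathcal S_n$ with the rows $x^3$. The *nominee* of size $n$ of robot $v$ is the lexicographically first $T\in\mathcal S_n$ that satisfies

$$\nu_v\{T':|T\cap T'|>n/2\}>1/2,\tag{8}$$

if there is one. Nominees are computed by the listener from the announced rows.

> **Algorithm 1: Sequential Vetting**
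>
> *Input:* the announced rows $x^1,x^2,x^3$, the bound $L$, and the parameters above.
>
> For each $n=L,\dots,N$:
>
> 1. Compute the reachable sets and the family $\mathcal C_n$ from $x^1$.
> 2. Compute the survivors $\mathcal S_n$ from $x^2$.
> 3. Filter $\mathcal S_n$ with $x^3$ and find the nominees by (8).
>
> *Output:* the list $\Lambda_v$ of nominees of each robot $v$, and the union $\Lambda=\bigcup_v\Lambda_v$.

Each $\Lambda_v$ has at most one set of each size, so $\Lambda$ has at most $N$ sets of each size.

**Theorem 1.** *Let $N\le e^{RL}$ and $s\ge L$. Under any attack, the following hold with probability at least $1-e^{-cL^2}$:*

1. *Every set in $\Lambda$ is good or bad.*
2. *All but at most $\varepsilon s$ legitimate robots have a good nominee of size $s$.*

*Proof.* Assume (4), the conclusion of Lemma 4, and (6) for the third-pass filter on $\mathcal S_s$. The first claim is then immediate.

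For $v\in\mathcal L$, split $Z_v=Z_v^{\rm good}+Z_v^{\rm bad}$ according to the type of the set. A good $s$-set differs from $\mathcal L$ in fewer than $2\zeta s$ elements. A bad $s$-set has fewer than $\zeta s$ legitimate members. Therefore

$$Z_v^{\rm good}\le e^{x^3(v,\mathcal L)+2b\zeta s},\qquad Z_v^{\rm bad}\le e^{b\zeta s}U_v.$$

Let $F=\{v\in\mathcal L:Z_v^{\rm bad}\ge Z_v^{\rm good}\}$. Then

$$\log Z_v\le\log2+2b\zeta s+\begin{cases}\log(1+U_v),&v\in F,\\ x^3(v,\mathcal L),&v\in\mathcal L\setminus F.\end{cases}$$

Substitute this into (5), and use (6) and $|\mathcal S_s|\le e^{\kappa s^2/2}$. The terms $x^3(v,\mathcal L)$ with $v\notin F$ cancel, leaving

$$x^3(F,\mathcal L)\le(\kappa/2+2b\zeta+\theta)s^2+s\log2.$$

By (4), the left side is at least $\phi_3D_{\mathrm P}|F|s-\theta s^2$. Since $\theta\le\kappa\le b\zeta/4$, we obtain $\phi_3D_{\mathrm P}|F|\le4b\zeta s$. Hence $|F|\le\varepsilon s$.

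Now let $v\in\mathcal L\setminus F$. The distribution $\nu_v$ gives more than half of its mass to good sets. Thus $\mathcal L$ satisfies (8), and a nominee $T$ exists. By (8), $T$ shares more than $s/2$ members with some good set. It follows that $|T\cap\mathcal L|>(1/2-\zeta)s\ge\zeta s$. So $T$ is not bad, and it is good by the first claim. ∎

If the adversary cannot overhear the reports, the schedule is unnecessary. Each robot can send its three rows to the FC in one message, and the proofs are unchanged.

### B. Error Bounds for the Sequential Vetting Approach

Assume now also that $R<D_{\mathrm F}$. Call a set $T$ *accurate* if it is good and $|T|\ge s$. An accurate set has $|T|\le s/(1-\zeta)\le2s$ and $|\mathcal L\setminus T|\le|T\setminus\mathcal L|$. Therefore

$$|T\,\triangle\,\mathcal L|\le4\zeta s.\tag{9}$$

The FC stays silent during the passes. Afterwards it scores each set by $\sigma(T)=\sum_{j\in T}\lambda_{\mathrm F}(\alpha_j)$. Put $B=\psi(1/2)>0$, and fix an integer $K$ with $BK/2>R+E(R)$. The FC selects $\hat T\in\Lambda$ as follows.

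1. If some set with $|T|>KL$ has $\sigma(T)\ge0$, it takes a largest such set.
2. Otherwise it considers only sets of size at most $KL$. It finds a set $T_1$ of highest score, and takes a largest set that shares at least $L/2$ members with $T_1$.

If no set is available, the choice is arbitrary. The preference for large sets handles the fact that $s$ is unknown.

**Lemma 5.** *If $\zeta\le\min\{1/(4K),B/(3b)\}$, then*

$$\Pr(\hat T\text{ is not accurate})\le3KL\,e^{-L(E(R)-4b\zeta K)}.$$

*Proof.* Condition on reports for which the conclusions of Theorem 1 hold, and let $T^*\in\Lambda$ be a good set of size $s$. The values $\alpha_j$ are independent of the reports.

A bad set $T$ of size $n$ satisfies

$$\Pr(\sigma(T)\ge0)\le\mathbb Ee^{\sigma(T)/2}\le e^{b\zeta n/2-(1-\zeta)Bn}\le e^{-Bn/2}.$$

In the same way, $\Pr(\sigma(T^*)<0)\le\mathbb Ee^{-\sigma(T^*)/2}\le e^{-Bs/2}$. We exclude an event of probability at most

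$$\sum_{n>KL}(N+1)e^{-Bn/2}\le e^{-LE(R)},$$

outside of which no bad set qualifies in step 1, and $T^*$ qualifies if $s>KL$. Then any set selected in step 1 is accurate, and step 2 is reached only if $s\le KL$.

Suppose that step 2 is reached and $T_1$ is good. Then $|T_1\cap T^*|\ge(1-\zeta)L-\zeta KL\ge L/2$, so $|\hat T|\ge s$. Also,

$$|\hat T\cap\mathcal L|\ge L/2-\zeta KL\ge\zeta KL\ge\zeta|\hat T|.$$

Thus $\hat T$ is not bad, and so it is accurate.

It remains to bound, for $s\le KL$, the probability that some bad set $T$ of size at most $KL$ has $\sigma(T)\ge\sigma(T^*)$. This inequality implies

$$\sigma(T\setminus\mathcal L)\ge\sigma(\mathcal L)-3b\zeta KL.$$

There are at most $KLN$ such sets, and each has $|T\setminus\mathcal L|\ge(1-\zeta)L$. Let $\rho$ attain the maximum in (1), and put $u=1/(1+\rho)$. Given $(\alpha_j)_{j\in\mathcal L}$, the union bound and Markov's inequality bound the probability by

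$$\min\Big\{1,\ KLN\,e^{-u\sigma(\mathcal L)-L\psi(u)+4b\zeta KL}\Big\}.$$

We use $\min\{1,z\}\le z^\rho$ and take expectations. Since $1-\rho u=u$, we have $\mathbb Ee^{-\rho u\sigma(\mathcal L)}=e^{-s\psi(u)}\le e^{-L\psi(u)}$. The result is at most

$$KL\,e^{-L((1+\rho)\psi(u)-\rho R-4b\zeta K)}=KL\,e^{-L(E(R)-4b\zeta K)}.$$

Adding the excluded event and the failure probability of Theorem 1 completes the proof. ∎

An accurate set can be corrected to the exact set. Put $\tau=(R+\phi_1D_{\mathrm P})/2$ and define

$$\operatorname{vote}(T)=\{j\in\mathcal N:x^1(T,j)\ge\tau|T|\}.$$

**Lemma 6.** *Suppose that $16b\zeta<\phi_1D_{\mathrm P}-R$. There is an event of probability at least $1-e^{-cs}$, depending only on the legitimate rows, on which $\operatorname{vote}(T)=\mathcal L$ for every accurate $T$.*

*Proof.* By (9) and $\tau\le b$, the quantities $x^1(T,j)-\tau|T|$ and $x^1(\mathcal L,j)-\tau s$ differ by at most $8b\zeta s$.

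For $j\in\mathcal L$, Hoeffding's inequality gives $x^1(\mathcal L,j)\ge(\tau+8b\zeta)s$ with probability at least $1-e^{-cs}$, because $\tau+8b\zeta<\phi_1D_{\mathrm P}$. For $j\in\mathcal M$, (3) gives

$$\Pr\big(x^1(\mathcal L,j)\ge(\tau-8b\zeta)s\big)\le e^{-(\tau-8b\zeta)s}.$$

There are $s$ robots of the first kind and at most $e^{Rs}$ of the second. Since $\tau-8b\zeta>R$, a union bound finishes the proof. ∎

To complete the SVA, every robot reports a measurement $y_i$, with missing or invalid reports read as $0$. The FC outputs

$$\hat{\mathcal L}=\operatorname{vote}(\hat T),\qquad \hat\Xi=\mathbf 1\Big\{\sum_{i\in\hat T}w(y_i)\ge0\Big\}.$$

**Theorem 2.** *Let $0<R<D_*$ and $\delta>0$. The parameters of the SVA can be chosen so that, for all large $L$, all $N\le e^{RL}$, all $|\mathcal L|\ge L$, and every attack,*

$$\Pr(\hat\Xi\ne\Xi)\le e^{-L(\min\{C,E(R)\}-\delta)},\qquad \Pr(\hat{\mathcal L}\ne\mathcal L)\le e^{-cL}.$$

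*Proof.* Choose the $\phi_r$ with $\phi_1D_{\mathrm P}>R$, take $\varepsilon=1/2$, and fix $K$ as above. None of these choices depends on $\zeta$.

If $\Xi=0$ and $\hat T$ is accurate, then by (9) an error requires $\sum_{i\in\mathcal L}w(Y_i)\ge-4b\zeta s$. By the Chernoff bound, this inequality has probability at most $e^{-s(C-4b\zeta)}$. The case $\Xi=1$ is symmetric. Both claims now follow from Lemmas 5 and 6 when $\zeta$ is small enough. ∎

### C. Analyzing the Limits of All Protocols

Two attacks show that Theorem 2 is optimal. In both, exactly $L$ robots are legitimate, and the malicious robots run the prescribed protocol on fabricated data. Neither attack overhears any message, so the bounds also hold with private channels.

The first attack fills the network with copies of the legitimate group.

**Lemma 7.** *Let $N\ge2L$ and $(\log N)/L\to R$. If $R<D_{\mathrm F}$, then $P_{\mathrm e}^*\ge e^{-LE(R)-o(L)}$. If $R>D_{\mathrm F}$, then $P_{\mathrm e}^*\ge\min\{\pi_0,\pi_1\}-o(1)$.*

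*Proof.* Let $M=\lfloor N/(2L)\rfloor=e^{RL+o(L)}$, and fix $2M$ disjoint groups of $L$ robots. The remaining robots stay silent. Choose $\mathcal L$ uniformly among the groups, independently of $\Xi$.

The adversary labels $M$ groups with $0$ and $M$ groups with $1$, uniformly subject to $\mathcal L$ having label $\Xi$. Each malicious group draws its measurements according to its label. It draws peer values from $q_1$ for its own members and from $q_0$ for all other robots.

The labeling is independent of $\Xi$, and we reveal it to the FC. Given the labeling and $\Xi$, the set $\mathcal L$ is uniform among the groups labeled $\Xi$. Given the labeling, the data of all robots have the same joint law whichever group is legitimate. These data are therefore independent of $(\Xi,\mathcal L,\alpha)$, and any protocol amounts to a randomized test based on $\alpha$.

Under $\Xi=h$, the likelihood ratio of $\alpha$ with respect to $p_0^{\otimes N}$ is

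$$X_h=\frac1M\sum_{G\text{ labeled }h}e^{\sigma(G)}.$$

Hence $P_{\mathrm e}^*\ge\mathbb E\min\{\pi_0X_0,\pi_1X_1\}$. Here and in the rest of the proof, probabilities are taken under $p_0^{\otimes N}$, which makes $X_0$ and $X_1$ i.i.d.

Suppose that $R>D_{\mathrm F}$, and choose $r\in(D_{\mathrm F},R)$. Delete from $X_h$ the terms with $\sigma(G)>rL$. The mean of what remains tends to one, by the law of large numbers under $p_1$. Its variance is at most $e^{rL}/M\to0$. This proves the second claim.

Suppose that $R<D_{\mathrm F}$. For $\rho\in[0,1]$ and $u=1/(1+\rho)$, define the distribution $\tilde p=e^{\psi(u)}p_1^up_0^{1-u}$ and the divergences $d_t=D(\tilde p\|p_t)$. Direct substitution gives

$$d_1+\rho d_0=(1+\rho)\psi(u).$$

If $d_0\ge R$ at $\rho=1$, take $\rho=1$. Otherwise choose $\rho$ with $d_0=R$, which is possible because $d_0=D_{\mathrm F}$ at $\rho=0$. In both cases $d_0\ge R$, and

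$$d_1+d_0-R=d_1+\rho(d_0-R)\le E(R).\tag{10}$$

Fix empirical types that converge to $\tilde p$. By the method of types [24, Ch. 11], the FC's values on a given group have this type with probability $e^{-Ld_0+o(L)}$. Such a group has score $L(d_0-d_1)+o(L)$. Both labels contain such a group with probability at least $e^{-2L(d_0-R)-o(L)}$. In that case both $X_h$ are at least $e^{L(d_0-d_1-R)-o(L)}$. Thus $P_{\mathrm e}^*\ge e^{-L(d_0+d_1-R)-o(L)}$, and (10) proves the first claim. ∎

The second attack is the *noise attack*. Each malicious robot draws all of its peer values from $q_0$ and uses a fair coin as its measurement. We analyze it in a form that also serves Section V.

**Lemma 8.** *Let $N\ge e^{RL}$ with $R>D_{\mathrm P}$, and let $S$ be a uniform $L$-subset of $\mathcal N$. Given $S$, draw the following variables independently:*

- *for $i\ne j$, a value $\beta_{ij}$ with law $q_1$ if $i,j\in S$, and law $q_0$ otherwise;*
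- *for each $j$, a mark $V_j$ with law $G_1$ if $j\in S$, and law $G_0$ otherwise, where $G_1\le AG_0$ for a constant $A$.*

*Let $Q$ be the corresponding law for $S=\emptyset$. As $L\to\infty$, the total variation distance between the law of $(\beta,V)$ and $Q$ tends to zero. Moreover, any list of $N$ sets computed from $(\beta,V)$ and independent coins contains $S$ with probability tending to zero.*

*Proof.* Fix $r\in(D_{\mathrm P},R)$. For a set $I$, write

$$\ell(I)=\sum_{i,j\in I,\ i\ne j}\lambda(\beta_{ij}),\qquad f_I=e^{\ell(I)}\prod_{j\in I}\frac{G_1(V_j)}{G_0(V_j)}.$$

The likelihood ratio of $(\beta,V)$ with respect to $Q$ is the average of $f_T$ over all $L$-sets $T$.

Let $\mathcal E_T$ be the event that $\ell(I)\le rL|I|$ for every $I\subseteq T$. This inequality is automatic when $|I|\le rL/b$. For larger $I$, given $S=T$, a violation requires $\ell(I)$ to exceed its mean by at least $(r-D_{\mathrm P})rL^2/b$. Hoeffding's inequality gives $\Pr(\mathcal E_T\mid S=T)\ge1-2^Le^{-cL^2}$.

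Let $f$ be the average of $f_T\mathbf 1_{\mathcal E_T}$. Then $\mathbb E_Qf\to1$. If $T\cap T'=I$, the factors of $f_Tf_{T'}$ other than $f_I^2$ involve distinct variables and have mean one under $Q$. Therefore

$$\mathbb E_Q\big[f_Tf_{T'}\mathbf 1_{\mathcal E_T\cap\mathcal E_{T'}}\big]\le\mathbb E_Q\big[f_I^2\,\mathbf 1\{\ell(I)\le rL|I|\}\big]\le(Ae^{rL})^{|I|}.$$

Two independent uniform $L$-sets share $m$ elements with probability at most $\binom Lm(L/N)^m$. Consequently,

$$\mathbb E_Qf^2\le\big(1+ALe^{rL}/N\big)^L\to1.$$

So $f\to1$ in mean square. Since $f$ is at most the likelihood ratio, the total variation distance is at most $\mathbb E_Q|1-f|\to0$.

Finally, $f_T\le(Ae^{rL})^L$ on $\mathcal E_T$. A change of measure to $Q$ bounds the probability that the list contains $S$ by

$$o(1)+\frac{N(Ae^{rL})^L}{\binom NL}\le o(1)+N\Big(\frac{ALe^{rL}}N\Big)^L,$$

which tends to zero. ∎

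We can now solve Problem 1.

**Theorem 3.** *Let $L\to\infty$ with $N\ge2L$ and $(\log N)/L\to R\in[0,\infty)$.*

1. *If $R<D_*$, then*
$$\lim_{L\to\infty}-\frac1L\log P_{\mathrm e}^*(N,L)=\min\{C,E(R)\}>0.$$
2. *If $R>D_*$, then $P_{\mathrm e}^*(N,L)\to\min\{\pi_0,\pi_1\}$, the error of deciding from the prior alone.*

*Proof.* Let $R<D_*$. Apply Theorem 2 at rates decreasing to $R$. Since $E$ is continuous, the exponent is at least $\min\{C,E(R)\}$. It is at most $E(R)$ by Lemma 7. It is at most $C$ because, with $s=L$ and silent malicious robots, the FC cannot beat the Oracle.

Let $R>D_*$. Deciding from the prior gives the upper bound. If $R>D_{\mathrm F}$, Lemma 7 gives the lower bound. If $R>D_{\mathrm P}$, choose $\mathcal L$ uniformly among $L$-sets and use the noise attack. Under $\Xi=h$, apply Lemma 8 at a rate between $D_{\mathrm P}$ and $R$, with

$$V_j=(\alpha_j,y_j),\qquad G_1=p_1\otimes P_h,\qquad G_0=p_0\otimes\operatorname{Bernoulli}(1/2).$$

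Under both hypotheses, the data of the entire network are within $o(1)$ of the same law $Q$. The decision is a randomized function of these data, so its error is at least $\min\{\pi_0,\pi_1\}-o(1)$. ∎

The setting of [6], with a fixed bound on the malicious proportion, corresponds to $R=0$. Since $\psi$ is concave and $\psi(0)=0$, the ratio $\psi(u)/u$ is nonincreasing, and so $E(0)=2\psi(1/2)$. When $D_*>0$, the optimal exponent is therefore $\min\{C,2\psi(1/2)\}$ for *every* proportion in $[1/2,1)$, however weak the peer values are.

## V. Vetting Without a Fusion Center

We turn to Problem 2. Each robot now acts as its own FC, using the fourth part of its peer values, which it has kept private. In the *broadcast* model, all robots receive the same message from a sender. In the *point-to-point* model, a malicious robot may send different messages to different receivers. The adversary hears everything in both models.

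**Theorem 4.** *Let $\varepsilon\in(0,1)$, $R>0$, and $s\ge L$.*

1. *In the broadcast model, suppose that $N\le e^{RL}$ with $R<D_{\mathrm P}$. There is a protocol in which all but $\varepsilon s$ legitimate robots output exactly $\mathcal L$, with probability at least $1-e^{-cL}$.*
2. *In either model, suppose that $N\le e^{RL}$ with $R<D_{\mathrm P}/2$. There is a protocol in which all legitimate robots output exactly $\mathcal L$ and reach Byzantine agreement, with probability at least $1-e^{-cL}$.*
3. *In either model, suppose that $N\ge e^{RL}$ with $R>D_{\mathrm P}$. For every protocol there are a set $\mathcal L$ of size $L$ and an attack under which, with probability tending to one, no legitimate robot outputs $\mathcal L$. Moreover, no protocol solves Byzantine agreement with error probability tending to zero.*

*Proof.* In parts 1 and 2, the robots announce their rows to everyone, and each robot runs Algorithm 1 on the rows it received. For part 1, robot $v$ uses the list $\Lambda_v$, and we put $R'=0$. For part 2, it uses the whole list $\Lambda$, and we put $R'=R$. In both cases its list has at most $e^{R'n}$ sets of size $n$.

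The hypotheses allow us to choose the $\phi_r$ with $\phi_1D_{\mathrm P}>R$ and $\phi_4D_{\mathrm P}>R'$. Take $\zeta$ small enough for Theorem 1 and Lemma 6, and such that $4b\zeta<\phi_4D_{\mathrm P}-R'$. Put $\tau'=(R'+\phi_4D_{\mathrm P})/2$. Robot $v$ selects a largest set $T$ in its list with

$$x^4(v,T)\ge\tau'|T|,\tag{11}$$

and outputs $\operatorname{vote}(T)$.

For part 1, we apply Theorem 1 to the common view. For part 2, we apply it to the view of each legitimate robot, at a total failure probability of at most $Ne^{-cL^2}$. Then every listed set is good or bad. Moreover, a good set of size $s$ is in the list of all but $\varepsilon s$ legitimate robots in part 1, and of every legitimate robot in part 2.

Such a good set satisfies (11) whenever $x^4(v,\mathcal L)\ge(\tau'+2b\zeta)s$. By Hoeffding's inequality, this fails with probability at most $e^{-cs}$. A bad set of size $n$ satisfies (11) only if $x^4(v,T\setminus\mathcal L)\ge(\tau'-b\zeta)n$. The list is $\mathcal G_{4,1}$-measurable. By (3), some bad set of size at least $s$ satisfies (11) with probability at most

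$$\sum_{n\ge s}e^{-(\tau'-b\zeta-R')n}\le e^{-cs}.$$

After a union bound over the $s$ legitimate robots, every robot whose list has a good set of size $s$ selects an accurate set. Lemma 6 applies to all views at once, so these robots output $\mathcal L$. For agreement in part 2, each robot announces its input and adopts the input of the lowest-indexed member of the set it has identified.

For part 3, choose $\mathcal L$ uniformly among $L$-sets and use the noise attack. The outputs of the robots form a list of at most $N$ sets, so the first claim follows from Lemma 8.

For the second claim, give the malicious robots fair input bits, and give the legitimate robots i.i.d. $\operatorname{Bernoulli}(z)$ inputs. Let $v$ be a uniformly chosen legitimate robot, and condition on $v$ and its input $y_v$. Apply Lemma 8 to the other $N-1$ robots, of which $L-1$ are legitimate, with marks $V_j=(\beta_{vj},\beta_{jv},y_j)$. It shows that the conditional law of all the data is within $o(1)$ of a law that does not depend on $z$.

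Suppose that a protocol has vanishing error. When $z=y_v$, all legitimate inputs are equal, so $v$ outputs $y_v$ with probability $1-o(1)$. The same must then hold when $z=1/2$. But for $z=1/2$, two distinct random legitimate robots have different inputs with probability $1/2$. They therefore disagree with probability at least $1/2-o(1)$, a contradiction. ∎

In part 2, the legitimate robots can also exchange their measurements, after which each of them makes the same decision as the Oracle.

## VI. Numerical Illustration

We evaluate the limits at the parameters measured in the hardware experiment of [6]. There the trust values are binary, with $p_1(1)=0.8350$ and $p_0(1)=0.1691$. The false alarm and missed detection probabilities of a legitimate robot are $0.08$ and $0.21$. These values give

$$D_{\mathrm F}\approx1.067,\qquad 2\psi(1/2)\approx0.586,\qquad C\approx0.371.$$

Suppose that the peer values have the same quality as the FC's. By Theorem 3, the largest tolerable network grows roughly as $2.9^L$. Since $E(R)\ge2\psi(1/2)-R$, the FC attains the Oracle's exponent in networks of up to about $1.23^L$ robots.

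Suppose instead that each robot hears each other robot independently with probability $0.1$. Treating a missed observation as an extra symbol gives $D_{\mathrm P}\approx0.107$. The FC then attains the Oracle's exponent at every rate below $D_{\mathrm P}$, and is blinded at every rate above it.

These figures are asymptotic. The constants in our proofs are too large to give a guarantee for a team as small as the one in that experiment.

## VII. Conclusion

With one trust value per link, $L$ legitimate robots can withstand $e^{(D_*+o(1))L}$ malicious robots and no more. Below this limit the optimal error exponent is $\min\{C,E(R)\}$. Without an FC, $\Theta(\log N)$ legitimate robots are necessary and sufficient for Byzantine agreement.

Three questions remain open. First, our bounds for agreement differ by a factor of two. Second, the analysis relies on trust values being independent across observers, and we do not treat correlated observations. Third, Algorithm 1 is exhaustive, and takes time $N^{O(\log N)}$ when it is known that $s=O(\log N)$. Under the noise attack, identifying $\mathcal L$ means recovering a planted dense subgraph of logarithmic size, for which no polynomial-time algorithm is known.
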